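# Counting the minimizers of a quadratic program with an orthogonality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many global minimizers $x^\top H_1x+y^\top H_2y$ can have over orthonormal pairs $x,y\in\mathbb R^n$, when it has finitely many. Up to signs, the largest possible number lies between $(1/3-o(1))n^2$ and $3n^2/8$. The count comes from an exact correspondence between optimal multipliers and crossings of the two smallest eigenvalues of a symmetric pencil of order $n$. For an open set of data, the decomposition algorithm of Hager, Bencteux, Cancès and Le Bris has $(1/3-o(1))n^2$ attracting minimizers that are not global. Our construction also shows that three real quadrics in $\mathbb{RP}^{n-1}$ can intersect in $(1/3-o(1))n^2$ components. The best earlier constant known to us is $9/32$.

**Key-words:** quadratic programming, orthogonality constraints, hyperbolic polynomials, eigenvalue crossings, intersections of quadrics

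## 1 Introduction

Hager, Bencteux, Cancès and Le Bris [7] study a decomposition algorithm, connected with electronic structure calculations, for the problem

$$\min F(x,y):=x^\top H_1x+y^\top H_2y\quad\text{subject to}\quad \|x\|=\|y\|=1,\ \ x^\top y=0. \tag{1}$$

Here $H_1,H_2$ are real symmetric matrices of order $n$, and we assume $n\ge3$. They solve a diagonal case, find a continuum of solutions when $H_1=H_2$, and report runs that end at nonglobal local minimizers. This suggests a question that does not seem to have been asked: how many isolated solutions can (1) have? We always identify the four points $(\pm x,\pm y)$.

A minimizer satisfies

$$H_1x=\lambda_1x+\mu y,\qquad H_2y=\mu x+\lambda_2y. \tag{2}$$

We call $\lambda_1=x^\top H_1x$ an *optimal multiplier* when $(x,y)$ is a global minimizer.

Each block of (1) is an eigenvalue problem, and even the trust region problem has at most one nonglobal local minimizer [11]. One might therefore expect a bound independent of $n$. Let $N(n)$ be the largest number of global minimizers among instances of order $n$ that have finitely many.

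**Theorem 1.** *For $n\ge3$,*
$$2n-4\le N(n)\le\frac{(n-1)(3n-1)}{8}.$$
*Moreover, $\liminf_{n\to\infty}N(n)/n^2\ge 1/3$.*

In particular, $N(3)=2$ and $N(4)=4$. The quadratic growth is explained by a complete description of the possible sets of multipliers.

**Theorem 2.** *For a nonempty set $S\subset\mathbb R$, the following are equivalent.*

*(a) $S$ is the set of optimal multipliers of an instance of (1) of order $n$.*

*(b) There are real symmetric $P,Q$ of order $n$ and a compact interval such that $S$ consists of those $\lambda$ in the interval for which the smallest eigenvalue of $P+\lambda Q$ is multiple.*

The lower bound has two consequences.

**Corollary 1.** *Let $\theta<1/3$ and let $n$ be sufficiently large. For a nonempty open set of pairs $(H_1,H_2)$, problem (1) has at least $\theta n^2$ strict local minimizers that are not global. Up to signs, the algorithm of [7, Figure 1] converges to each of them from all nearby feasible points.*

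**Corollary 2.** *Let $\theta<1/3$ and let $n$ be sufficiently large. Some regular complete intersection of three real quadrics in $\mathbb{RP}^{n-1}$ has at least $\theta n^2$ connected components.*

Problem (1) is the two-column case of a problem of Bolla et al. [2]. Gilman, Burer and Balzano [6] give a sufficient condition for global optimality, and Friedman and Hoşten [5] propose a cubic formula for the number of complex stationary points. We know of no earlier lower bound on $N(n)$ that grows with $n$.

The closest work is that of Degtyarev, Itenberg and Kharlamov [4]. They bound the maximal number of components in Corollary 2 between $n^2/4+O(n)$ and $3n^2/8+O(n)$. Applied to a level set of (1), which lies in $\mathbb{RP}^{2n-1}$, their theorem gives $N(n)\le 3n^2/4+O(n)$. Their examples need not have the separable form (1). Orevkov [13] improved their lower constant to $9/32$, and reached $1/3$ for the analogous question about pseudoholomorphic curves. We reach $1/3$ with algebraic curves.

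Section 2 characterizes global optimality through a plane curve of degree $n$. Section 3 shows that this curve can be prescribed and proves Theorem 2. Sections 4 and 5 contain the upper bound and the asymptotic lower bound. Section 6 gives explicit examples and proves the corollaries.

## 2 Optimality conditions

Let $\epsilon_{i1}\le\dots\le\epsilon_{in}$ be the eigenvalues of $H_i$. For a scalar $\lambda$, put
$$A=H_1-\lambda I,\qquad B=H_2+\lambda I,$$
so that $F=x^\top Ax+y^\top By$ at feasible points.

A symmetric matrix is *Lorentzian* if it is nonsingular and has exactly one negative eigenvalue. The space $x^\perp$ is the $B$-orthogonal complement of $B^{-1}x$. Hence, for Lorentzian $B$ and $x\ne0$,

$$y^\top By<0\ \text{ for some } y\perp x\quad\Longleftrightarrow\quad x^\top B^{-1}x>0. \tag{3}$$

By adding multiples of $I$ to the $H_i$, the test $F\ge c$ for any $c>\epsilon_{11}+\epsilon_{21}$ reduces to the following one. The use of the S-lemma to compare Lorentz cones is classical; compare [10].

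**Proposition 1.** *Suppose $\epsilon_{11},\epsilon_{21}<0$, and let $\Delta=[\epsilon_{11},-\epsilon_{21}]$. Then $F\ge0$ on the feasible set if and only if, for every $\lambda$ interior to $\Delta$, both $A$ and $B$ are Lorentzian and $A-tB^{-1}\succeq0$ for some $t>0$.*

*Proof.* Suppose $F\ge0$. Take $x$ to be a lowest eigenvector of $H_1$, and take $y\perp x$ in the span of two lowest eigenvectors of $H_2$. This and the symmetric choice give

$$\epsilon_{11}+\epsilon_{22}\ge0,\qquad \epsilon_{12}+\epsilon_{21}\ge0. \tag{4}$$

Thus $A$ and $B$ are Lorentzian for interior $\lambda$. By (3), $x^\top B^{-1}x>0$ implies $x^\top Ax>0$. By continuity, the same implication holds with weak inequalities. The S-lemma [15] gives $t\ge0$ with $A-tB^{-1}\succeq0$, and $t\ne0$ because $A$ is indefinite.

Conversely, suppose $F(x,y)<0$. Choose $\lambda$ strictly between $x^\top H_1x$ and $-y^\top H_2y$. It is interior to $\Delta$, and $x^\top Ax<0$, $y^\top By<0$. The matrix inequality would give $x^\top B^{-1}x<0$, contrary to (3). □

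Call $(H_1,H_2)$ *admissible* if $\epsilon_{11},\epsilon_{21}<0$ and $F\ge0$ on the feasible set. The *spectral polynomial* of a pair is

$$f(\lambda,s)=\det\big(sI-H_2H_1-\lambda(H_1-H_2)\big).$$

It satisfies

$$f(\lambda,\lambda^2+t)=\det(tI-BA). \tag{5}$$

Let $\mathcal F$ be the affine space of real polynomials in $(\lambda,s)$ of total degree $n$ in which $s^n$ has coefficient 1. An element of $\mathcal F$ is *hyperbolic* if its roots $s_1(\lambda)\le\dots\le s_n(\lambda)$ are real for every real $\lambda$.

**Proposition 2.** *Let $(H_1,H_2)$ be admissible.*

*(a) The polynomial $f$ is hyperbolic, $s_1(0)>0$, and $\Delta=\{\lambda:s_1(\lambda)\ge\lambda^2\}$.*

*(b) For $\lambda\in\Delta$, there is a feasible point with $F=0$ and $x^\top H_1x=\lambda$ if and only if $s_1(\lambda)=s_2(\lambda)$.*

*(c) For interior $\lambda$ with $s_1(\lambda)=s_2(\lambda)$, put $t=s_1(\lambda)-\lambda^2$. The points in (b) correspond to the lines in $\ker(A-tB^{-1})$ on which $x^\top B^{-1}x=0$. There are at most two if $s_2(\lambda)<s_3(\lambda)$.*

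*Proof.* Write $t_i=s_i-\lambda^2$ for the eigenvalues of $BA$.

*Case 1: $\lambda\notin\Delta$.* One of $A,B$ is positive definite and the other has a negative eigenvalue. Hence the $t_i$ are real and $t_1<0$.

*Case 2: $\lambda$ is an endpoint.* By symmetry take $\lambda=\epsilon_{11}$. By (4), $A\succeq0$ has a one-dimensional kernel, spanned by $x_0$. The $t_i$ are the eigenvalues of $A^{1/2}BA^{1/2}$. This matrix is congruent to the direct sum of $0$ and the restriction of $B$ to $x_0^\perp$. That restriction is positive semidefinite because $F\ge0$. Thus $t_1=0$, and $t_2=0$ exactly when $y^\top By=0$ for some unit vector $y\perp x_0$.

*Case 3: $\lambda$ is interior.* Put $Z(t)=A-tB^{-1}$. By Proposition 1, the set where $Z(t)\succeq0$ is a compact interval $[t_-,t_+]\subset(0,\infty)$. For such $t$, the matrix $BA-tI=BZ(t)$ has the eigenvalues of $Z^{1/2}BZ^{1/2}$, so the $t_i$ are real.

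We claim that $t_1=t_-$ and $t_2=t_+$. If $t_-<t<t_+$, a kernel vector of $Z(t)$ would be annihilated by both $Z(t_\pm)$, hence by $B^{-1}$. So $Z(t)\succ0$, and the inertia of $B$ gives $t_1<t<t_2$. Since $t_\pm$ are eigenvalues, the claim follows. If $t_-=t_+$, apply this argument to $A+\eta I$ and let $\eta\downarrow0$.

A point as in (b) is a minimizer, so (2) gives $Ax=\mu y$ and $By=\mu x$, with $\mu\ne0$. Then $x^\top Ax=x^\top B^{-1}x=0$. No $Z(t)$ can be positive definite, so $t_1=t_2$. Also $x\in\ker Z(t_1)$, and $x$ determines $y$ up to sign.

Conversely, let $t_1=t_2$. The form $B^{-1}$ is not definite on $\ker Z(t_1)$, since otherwise a small change of $t$ would make $Z(t)$ positive definite. Choose a unit vector $x$ in this kernel with $x^\top B^{-1}x=0$, and put $y=Ax/\|Ax\|$. Then $x^\top Ax=0$, so $x\perp y$. Moreover, $y^\top By$ is a multiple of $x^\top ABAx=t_1x^\top Ax=0$.

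Finally, $\ker Z(t_1)$ is an eigenspace of $BA$, of dimension at most two if $t_2<t_3$. A Lorentzian form vanishes on at most two lines of a plane. □

## 3 Prescribing the spectral polynomial

We use two known results about hyperbolic polynomials.

- Every hyperbolic $f\in\mathcal F$ equals $\det(sI-P-\lambda Q)$ for real symmetric $P,Q$ of order $n$ [8].
- Call $f$ *smooth* if its complex projective curve is nonsingular. The smooth hyperbolic polynomials form a path-connected open subset of $\mathcal F$ that is dense among the hyperbolic ones. They are strictly hyperbolic: their roots are simple for every real $\lambda$, and also at infinity. See [12] and [9, Proposition 1.1 and Theorem 1.4].

The pencil defining the spectral polynomial is not symmetric, so the first result does not produce $H_1$ and $H_2$. We obtain them by continuation, a strategy used for symmetric pencils in [9].

**Lemma 1.** *Suppose that*

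*(i) all eigenspaces of $BA$ are one-dimensional, for every complex $\lambda$;*

*(ii) $H_1$ and $-H_2$ have no common eigenvalue;*

*(iii) $H_1-H_2$ has simple eigenvalues.*

*Then the differential of $(H_1,H_2)\mapsto f\in\mathcal F$ is surjective at this pair.*

*Proof.* Since $\dim\mathcal F=n(n+1)-n(n-1)/2$, it suffices to bound the dimension of the kernel by $n(n-1)/2$. For complex matrices $M$, define
$$T_\lambda M=(M^\top A+AM,\ -MB-BM^\top).$$

This map is injective for every $\lambda$. Indeed, if $T_\lambda M=0$, then $M$ commutes with $BA$, so by (i) it is a polynomial in $BA$. Thus $AM$ and $MB$ are symmetric. They are also skew, hence zero. By (ii), one of $A,B$ is invertible, so $M=0$.

For large $\lambda$, the eigenvalues $t_i$ of $BA$ are nonzero and, by (iii), distinct. The symmetric variation $(BA)^jB$ of $B$ changes $t_i$ by $t_i^{j+1}$. Hence the map from symmetric pairs $(A,B)$ to the characteristic polynomial of $BA$ has rank $n$, and the kernel of its differential has dimension $n^2$. This kernel contains the range of $T_\lambda$, because the action $(A,B)\mapsto(G^\top AG,G^{-1}BG^{-\top})$ conjugates $BA$. The two spaces therefore coincide.

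Let $(E_1,E_2)$ lie in the kernel of the differential in the statement. Then
$$(E_1,E_2)=T_\lambda M(\lambda)$$
for a rational matrix function $M$. At a pole $\lambda_0$, its leading coefficient would lie in $\ker T_{\lambda_0}$. So $M$ is a polynomial, with leading term $M_d\lambda^d$.

The coefficient of $\lambda^{d+1}$ shows that $M_d$ is skew. If $d\ge1$, the coefficient of $\lambda^d$ in the difference of the two components gives $[H_1-H_2,M_d]=0$. By (iii), $M_d$ is then symmetric, hence zero. Thus $M$ is a constant skew matrix, and $E_i=[H_i,M]$. □

**Proposition 3.** *Every hyperbolic $f\in\mathcal F$ with $s_1(0)>0$ is the spectral polynomial of an admissible pair.*

*Proof.* Let $\mathcal H$ be the set of these polynomials, and let $\mathcal G$ consist of its smooth members. Then $\mathcal G$ is dense in $\mathcal H$. It is also path-connected, since $s$ can be translated along a path to keep $s_1(0)>0$. Let $\mathcal R\subset\mathcal H$ be the image of the admissible pairs.

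*The set $\mathcal R$ is closed in $\mathcal H$.* By (5),
$$f(\lambda,\lambda^2)=\det(\lambda I-H_1)\det(\lambda I+H_2).$$
Pairs whose polynomials converge in $\mathcal H$ are therefore bounded. A limit pair has $F\ge0$ and $\epsilon_{i1}\le0$. Since $f(0,0)\ne0$, it is admissible.

*The set $\mathcal R\cap\mathcal G$ is open.* For a polynomial in this set, $s_1<s_2$ everywhere. Proposition 2 gives $F>0$, so nearby pairs remain admissible. Smoothness gives (i), since the gradient of a determinant vanishes at corank two. The inequalities (4) are now strict, which gives (ii). Strict hyperbolicity at infinity gives (iii). Lemma 1 applies.

*The set $\mathcal R\cap\mathcal G$ is nonempty.* Let $H_1=\operatorname{diag}(a_i)$ with $a=(-1,3,5,\dots,2n-1)$. For $H_2=2H_1$, the minimum in (1) is $1$ [7, Corollary 2]. Conditions (ii) and (iii) hold. At $\lambda=a_j$, the eigenvalues $(2a_i+a_j)(a_i-a_j)$ of $BA$ are distinct, because $2(a_i+a_k)\ne a_j$ by parity.

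Now add a small nonzero number to all entries of $H_2$ adjacent to the diagonal. The properties just listed persist, with $F>0$. For all other $\lambda$, the matrix $BA$ is unreduced tridiagonal, so (i) holds. By Lemma 1, $\mathcal R$ has an interior point and therefore meets $\mathcal G$.

Connectedness gives $\mathcal G\subset\mathcal R$, and closedness gives $\mathcal R=\mathcal H$. □

*Proof of Theorem 2.* Both statements are invariant under translation of $S$, and both hold for a single point. Assume $S$ has more than one point.

If (a) holds, the minimum exceeds $\epsilon_{11}+\epsilon_{21}$. Shift the matrices so that the pair is admissible with minimum zero. All optimal multipliers lie in $\Delta$, so Proposition 2 and [8] give (b).

If (b) holds, translate the interval so that it contains $0$ in its interior. Add an affine function of $\lambda$ times $I$ to the pencil so that $s_1(\lambda)=\lambda^2$ at both endpoints. The function $s_1(\lambda)-\lambda^2$ is strictly concave. Hence $s_1(0)>0$, and the interval equals $\{s_1\ge\lambda^2\}$. Propositions 3 and 2 give (a). □

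## 4 The upper bound

We compute an Euler characteristic from the inertia of a family of quadratic forms, an idea due to Agrachev [1]. As in [4], we then apply Petrovsky's inequality [14]. It says that if a real ternary form $G$ of degree $2k$ defines a nonsingular curve, then

$$\chi\big(\{G<0\}\subset\mathbb{RP}^2\big)\le\tfrac32k(k-1)+1. \tag{6}$$

Below, $\chi$ is the compactly supported Euler characteristic of semialgebraic sets. It is additive and can be computed fiber by fiber. On compact sets and on open surfaces it agrees with the usual one.

Suppose that (1) has exactly $m$ global minimizers. Shift $H_2$ so that the minimum is slightly negative, and let
$$K=\{[x:y]\in\mathbb{RP}^{2n-1}:\ \|x\|=\|y\|,\ x^\top y=0,\ F(x,y)\le0\}.$$
For a small shift, $0$ is a regular value of $F$ on the feasible set, and $K$ retracts by deformation onto $2m$ points. So $\chi(K)=2m$, and this persists under small perturbations of the data.

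The map $(H_1,H_2)\mapsto f$ has an open set in its image. We may thus assume that $f$ is smooth, that $f(\lambda,\lambda^2)$ has simple roots, and that $H_1-H_2$ has simple eigenvalues. Put $g=(-1)^nf$ and
$$M(\lambda,\mu)=\begin{bmatrix}A&-\mu I\\-\mu I&B\end{bmatrix},\qquad \det M=g(\lambda,\lambda^2+\mu^2).$$

Consider the set of $(z,\lambda,\mu)\in\mathbb{RP}^{2n-1}\times\mathbb R^2$ with $z^\top Mz\le0$.

- Its fiber over $z$ is $\mathbb R^2$ if $z\in K$. Otherwise it is empty or a closed half-plane, with $\chi=0$.
- Its fiber over $(\lambda,\mu)$ is compact and retracts by deformation onto $\mathbb{RP}^{\nu-1}$, where $\nu$ counts the nonpositive eigenvalues of $M$.

Hence $2m=\chi\{\nu\text{ odd}\}$. The curve $\det M=0$ is nonsingular and compact. It consists of circles on which $\nu$ is constant, and these contribute zero. Therefore $2m=\chi\{\det M<0\}$.

Let $W=\{g<0\}\subset\mathbb R^2$, and split it into $W_+,W_0,W_-$ according to the sign of $s-\lambda^2$. We have shown that

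$$2m=2\chi(W_+)+\chi(W_0). \tag{7}$$

For $\rho\ge0$,
$$g(\lambda,\lambda^2-\rho^2)=(-1)^n\det\left(\begin{bmatrix}H_1&\rho I\\ \rho I&-H_2\end{bmatrix}-\lambda I\right).$$
This polynomial in $\lambda$ has $2n$ real roots. They are simple by assumption when $\rho=0$. For $\rho>0$, a multiple root would make $BA+\rho^2I$ have corank at least two, contradicting smoothness.

With $k=\lceil n/2\rceil$, each of these parabolas therefore meets $W$ in $2k$ open arcs. Thus $\chi(W_0)=-2k$ and $\chi(W_-)=2k$. By (7),
$$\chi(W)=m+k.$$

If $n=2k$, let $G$ be the homogenization of $g$. It is negative on $k$ open arcs of the line at infinity, so $\chi\{G<0\}=m$. By (6),
$$m\le\tfrac32k(k-1)+1\le\frac{(n-1)(3n-1)}8,$$
where the second inequality uses $n\ge4$.

If $n=2k-1$, multiply the homogenization by the equation of the line at infinity. The resulting form of degree $2k$ is negative exactly on $W$. Adding a small multiple of a generic positive definite form makes its curve nonsingular and preserves the homotopy type of its negative set. Now (6) gives $m+k\le\frac32k(k-1)+1$, which is $m\le(n-1)(3n-1)/8$. □

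## 5 The lower bound

**Proposition 4.** *Let $\theta<1/3$. For all large $n$, there is a hyperbolic polynomial of degree $n$ with the following properties. Its projective curve has only ordinary double points, its roots $s_i(\lambda)$ are at most double, and $s_1(\lambda)=s_2(\lambda)$ for at least $\theta n^2$ values of $\lambda$.*

There are then only finitely many crossings. Choose an interval containing all of them in its interior, and normalize as in the proof of Theorem 2. Propositions 3 and 2 give an instance with one or two minimizers for each crossing, and no others. This proves the asymptotic assertion of Theorem 1.

Consider finitely many real-rooted polynomials depending on a parameter. We say that they *switch $m$ times* if there are parameter values $u_0<\dots<u_m$ such that:

- at each value, the smallest of all their roots belongs to just one polynomial;
- this polynomial is different at consecutive values.

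Switches survive small perturbations that keep the roots real.

The proof rests on a doubling operation. Suppose a root of a polynomial of degree $r$ passes $K$ times through some level. Adding a polynomial with about $r$ roots near that level gives a second polynomial that crosses the first about $rK$ times. We arrange that their product passes $2K$ times through other levels, so that the operation can be repeated. The constant $1/3$ is the limit of $(1+4+\dots+4^{J-1})/4^J$.

### Step 1. Polynomials in one variable

Fix $J\ge1$ and distinct points $\xi_1,\dots,\xi_J\in(-1,1)$. Put $L=J(2J+2)$, and let $r$ be large relative to $J$. Let $P_0(w)$ be monic of degree $r$ with real roots, double at the $\xi_i$ and simple elsewhere.

We construct $P_1,\dots,P_J$ so that $p_j=P_0\cdots P_j$ has degree $2^jr$ and real roots. These roots will be simple except at the $\xi_i$. There the multiplicity will be $j+2$ for $i>j$, and $2i+2$ for $i\le j$.

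Given $p_{j-1}$, put $e_j=2^{j-1}r-L-1$. For each $i\ne j$, choose distinct real nodes near $\xi_i$, as many as the multiplicity of $\xi_i$ in $p_{j-1}$. If $i>j$, the second smallest node is to be $\xi_i$ itself. If $i<j$, no node is to equal $\xi_i$.

Let $\beta_j$ interpolate $-p_{j-1}/(w-\xi_j)^{e_j}$ at all these nodes. As the nodes approach the $\xi_i$, it tends to the corresponding Hermite interpolant, which is zero. Add a small multiple of the node polynomial so that $\beta_j$ is nonzero at every simple root of $p_{j-1}$. Then $\beta_j$ is as small as we wish and has degree at most $L$. Set
$$P_j=p_{j-1}+\beta_j\,(w-\xi_j)^{e_j}.$$

This polynomial has a root of multiplicity $j+1$ at $\xi_j$ and simple roots at the nodes. It also has one simple real root near, but different from, each simple root of $p_{j-1}$. These are all its roots, so the induction continues.

For $i>j$, the choice of the second node and the identity $p_{j-1}'(\xi_i)=0$ give

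$$\begin{gathered}\beta_j\text{ has a simple zero at }\xi_i,\\ P_j'(\xi_i)\text{ has the sign of }p_{j-1}\text{ just to the left of }\xi_i.\end{gathered} \tag{8}$$

Choose $\eta>0$ so that $[\xi_i-3\eta,\xi_i+3\eta]$ lies in $(-1,1)$ and contains no root of $p_J$ other than $\xi_i$. Put $U_i=(\xi_i-2\eta,\xi_i-\eta)$. These intervals are disjoint.

### Step 2. Oscillating roots

Let $d\ge1$ be an integer and $K=(r-2J)d$. Let $\phi_i(u)$ have degree $K$ and $K$ simple zeros in $U_i$. For small $\delta>0$, define
$$\Psi_0=\prod_i(w-\xi_i-\sqrt\delta)\cdot\left[\frac{P_0(w)}{\prod_i(w-\xi_i)}+\delta(w-u)^{r-2J}\sum_i\phi_i(u)\prod_{i'\ne i}(w-\xi_{i'})\right].$$
Its roots are real for $|u|\le1$, since the bracket is a small perturbation of a polynomial with simple real roots.

We shall define $\Psi_1,\dots,\Psi_J$ and write $\Phi_j=\Psi_0\cdots\Psi_j$. Each $\Psi_j$ will be monic in $w$ and will tend to $P_j$ as $\delta\to0$, uniformly for $|u|\le1$. The roots tending to $\xi_i$ form *cluster $i$*. From now on $\delta$ is sufficiently small, and $c,C$ denote positive constants independent of $\delta$ and $u$.

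For $i>j$, cluster $i$ of $\Phi_j$ consists of the constant $w_{-1}=\xi_i+\sqrt\delta$ and a smooth real root $w_a(u)$ of $\Psi_a$ for each $a=0,\dots,j$. Call $\ell$ a *good level* of this cluster if:

- $\Phi_j(\cdot,\ell)$ is not identically zero;
- at $2^jK$ or more points of $U_i$, the smallest root of the cluster is simple, equals $\ell$, and has nonzero derivative.

Our induction hypothesis is that almost every level in some interval is good.

For $j=0$, we have $w_0=\xi_i+O(\delta)<w_{-1}$, and $w_0-\xi_i$ changes sign at each zero of $\phi_i$. Every level sufficiently near $\xi_i$ is thus attained $K$ times. Sard's theorem gives the hypothesis.

Suppose $\Phi_{j-1}$ has been defined. For each $i>j$, choose a good level $\ell_{ij}$ of its cluster $i$. Also write $\ell_{i0}=\xi_i+\sqrt\delta$ for every $i$. Obtain $\tilde\beta_j$ from $\beta_j$ by moving the zero at $\xi_i$ to $\ell_{ij}$, for every $i>j$. Let
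$$h_j(w)=\prod_{b=0}^{j-1}(w-\ell_{jb})^{j+2}\prod_{\ell}(w-\ell).$$
The last product runs over $e_j-j(j+2)$ distinct good levels of cluster $j$, chosen to avoid the $\ell_{jb}$ and the zeros of $\tilde\beta_j$. Set

$$\Psi_j=\Phi_{j-1}+\tilde\beta_jh_j. \tag{9}$$

**(a) The roots of $\Psi_j$ are real for $|u|\le1$.** Only cluster $j$ is in doubt, since the other roots of $P_j$ are simple. Let $w_{-1},\dots,w_{j-1}$ be cluster $j$ of $\Phi_{j-1}$. We claim that

$$|w_a-\ell_{jb}|\le C|w_a-w_b|\qquad(-1\le a<b<j). \tag{10}$$

For $b=0$, the left side vanishes. For $b\ge1$, equation (9) at stage $b$ gives
$$\Psi_b(u,w_a)=\tilde\beta_b(w_a)h_b(w_a).$$
The left side has magnitude at most $C|w_a-w_b|$. By (8), the right side has magnitude at least $c|w_a-\ell_{jb}|$. This proves (10).

In particular, two roots of the cluster can coincide only when $\Phi_{b-1}(u,\ell_{jb})=0$ for some $b\ge1$. This excludes finitely many $u$.

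For any other $u$, let $\gamma$ be the distance from $w_a$ to the nearest other root of the cluster. By (10) and the triangle inequality, $w_a$ is within $C\gamma$ of some $\ell_{jb}$. On the complex circle $|w-w_a|=\gamma/3$, therefore,
$$|\Phi_{j-1}|\ge c\gamma^{j+1},\qquad |\tilde\beta_jh_j|\le C\gamma^{j+2}.$$
Since $\gamma\to0$ uniformly with $\delta$, Rouché's theorem gives exactly one root of $\Psi_j$ in this disc. It is real by symmetry. The $j+1$ discs are disjoint, so they account for the whole cluster. Continuity covers the excluded values of $u$.

**(b) The number of passages doubles in cluster $i>j$.** Put $\ell=\ell_{ij}$, and let $u_0$ be one of the points witnessing that it is good. Let $\sigma(u)$ be the smallest root in cluster $i$ of $\Phi_{j-1}$. Near $u_0$, its other roots exceed $\ell$.

Let $\varsigma$ be the sign in (8). Then $\Phi_{j-1}(u,\ell)$ has the sign of $\varsigma(\sigma-\ell)$, while $\Psi_j(u,\ell)$ has the sign of $\varsigma(\ell-w_j)$. These two values are equal by (9). Hence $\sigma$ and $w_j$ lie on opposite sides of $\ell$ for $u\ne u_0$ near $u_0$.

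The new smallest root $\min(\sigma,w_j)$ equals $\ell$ at $u_0$. On both sides of $u_0$ it is simple and less than $\ell$. Every level slightly below $\ell$ is thus attained twice near each of the $2^{j-1}K$ points. Sard's theorem completes the induction.

**(c) The smallest root of cluster $j$ changes factors many times.** Let $\ell$ be a simple root of $h_j$, and let $u_0\in U_j$ be one of its witnessing points. Let $\sigma$ and $\sigma'$ be the smallest roots of $\Phi_{j-1}$ and $\Psi_j$ in cluster $j$.

The function $\Psi_j(u,\sigma)=\tilde\beta_j(\sigma)h_j(\sigma)$ changes sign at $u_0$. By the discs in (a), all other roots of $\Psi_j$ in the cluster exceed $\sigma$. So $\sigma'-\sigma$ changes sign at $u_0$.

Different levels give different points, and later factors have no root in cluster $j$. Summing over $j$, we obtain

$$m=\sum_{j=1}^J\big(e_j-j(j+2)\big)2^{j-1}K=\left(\frac{4^J-1}{3}r^2-O_J(r)\right)d \tag{11}$$

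changes. The error term is independent of $d$.

### Step 3. Moving the crossings to the smallest root

For $u\in U_j$, the smallest root of $\Phi_J$ exceeding $u$ is the smallest root of cluster $j$. Put $z=w-u$, and let $R=2^Jr$ be the degree of $\Phi_J$ in $w$.

Assign the weight $a-id$ to the monomial $u^az^i$. A polynomial in $w$ of degree $e$ has weight at most $e$, and $z^{r-2J}\phi_i(u)$ has weight at most zero. Thus $\Psi_0$ has weight at most $r$. By (9), every $\Psi_j$ has weight at most $R$. We can therefore write each factor as
$$\sum_{i=0}^{\rho}b_i(u)z^i,\qquad \deg b_i\le id+R.$$

Let $\pi(u)=\Phi_J(u,u)$. It has degree at most $R$, is divisible by each $b_0$, and is nonzero on the $U_j$. Substitute $v=-\pi(u)^2/z$. Each factor becomes

$$v^\rho+\sum_{i=1}^\rho a_i(u)v^{\rho-i},\qquad a_i=\frac{b_i(-\pi^2)^i}{b_0},\qquad \deg a_i\le iD, \tag{12}$$

where $D=d+3R$. These polynomials are real-rooted for $|u|\le1$. Where $\pi\ne0$, the smallest positive root $z$ corresponds to the smallest root $v$. Hence they switch at least $m$ times in $(-1,1)$.

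Fix $\theta<\theta'<1/3$. By (11), we can choose $J$, and then $r$, so that

$$m\ge\theta'R^2D\quad\text{for every sufficiently large }D. \tag{13}$$

Finally, apply $(1+\alpha\,\partial_v)^R$, with small $\alpha>0$, to each factor. This makes its roots real and simple for all $|u|\le1$ [12]. It preserves the degree bounds and the switches.

### Step 4. Passage to the plane

This step adapts Hilbert's construction with an oscillating oval; compare [4, 13]. Put $k=4D$ and $q=s^2-1-\lambda^2$. For small $\alpha>0$, the polynomial
$$g=\prod_{j=1}^{k/2}\left(s^2-\frac{1+\lambda^2}{j}\right)+\alpha\prod_{i=1}^k(s+1+i)$$
is strictly hyperbolic, up to a positive constant factor. Its smallest root $\sigma(\lambda)$ is close to $-\sqrt{1+\lambda^2}$. The last product changes sign $2k$ times along this branch. The equation $g=0$ then shows that $q(\lambda,\sigma(\lambda))$ changes sign at least $2k$ times.

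For $\tau>0$, define
$$u(\lambda,s)=\frac{\tau^2-q^2}{\tau^2+q^2},\qquad \omega=(\tau^2+q^2)^D.$$
If $\tau$ is small, each sign change of $q$ takes $u(\lambda,\sigma(\lambda))$ from near $-1$ to $1$ and back. Thus it traverses the $m$ switches at least $4k$ times.

For each polynomial $\Psi(u,v)$ from Step 3, with roots $v_1(u)<\dots<v_\rho(u)$, form
$$(\kappa\omega)^\rho\,\Psi\!\left(u,-\frac{g}{\kappa\omega}\right)=\prod_{i=1}^\rho\big(-g-\kappa\omega v_i(u)\big).$$
By (12), this is a polynomial of total degree at most $\rho k$. For small $\kappa>0$, its coefficient of $s^{\rho k}$ is nonzero, and we normalize it to be 1.

We check that it is hyperbolic. By strict hyperbolicity and homogeneity, for every $\lambda$ there are $k+1$ points separating and enclosing the roots of $g$ at which $|g|\ge c\omega$. The constant $c$ is independent of $\lambda$. For small $\kappa$, each function $g+\kappa\omega v_i(u)$ changes sign between consecutive points. Different $i$ give different zeros, so we obtain all $\rho k$ roots.

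For fixed $\lambda$, the roots near $\sigma$ have the form
$$s=\sigma+\frac{\kappa\,\omega\,v_i(u)}{|\partial_sg|}+o(\kappa),$$
with the coefficient evaluated at $(\lambda,\sigma)$. Here we used $\partial_sg(\lambda,\sigma)<0$. Thus the order of the $v_i$ is preserved.

The new hyperbolic polynomials have total degree $n_0=Rk=4RD$. By (13), their number of switches is at least
$$4km=16Dm\ge\theta'n_0^2.$$

To reach any large degree $n$, append fewer than $4R$ factors $s-c_i$ with $c_i$ large. Then replace each factor by a nearby generic smooth hyperbolic polynomial. The switches persist, and the component curves meet transversally with no triple points. Each switch forces a crossing $s_1=s_2$ in the product. Since $n_0/n\to1$, Proposition 4 follows. □

## 6 Examples and consequences

### An explicit family

Start with
$$H_1'=\begin{bmatrix}0&2\\2&5\end{bmatrix},\qquad H_2'=\begin{bmatrix}0&-2\\-2&5\end{bmatrix}.$$
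The proofs in Section 2 also apply to this pair of order two. It is admissible, since $F=5+x^\top(H_1'-H_2')x\ge1$. Its smaller spectral root is the strictly concave function
$$\sigma(\lambda)=\tfrac12\big(17-\sqrt{225+64\lambda^2}\big).$$

Choose $n-2$ distinct interior points of $\Delta$. For the $j$th point, choose $a_j,b_j>0$ so that $a_jb_j+(a_j-b_j)\lambda$ is the tangent line to $\sigma$ there. This is possible because the intercept is at least $\sigma(0)=1$. Put
$$H_1=H_1'\oplus\operatorname{diag}(a_j),\qquad H_2=H_2'\oplus\operatorname{diag}(b_j).$$

In the interior of $\Delta$,
$$(a_j-\lambda)(b_j+\lambda)\ge t:=\sigma(\lambda)-\lambda^2>0,$$
with equality only at the $j$th point. Both factors are positive, since they are positive at $\lambda=0$. Hence $A-tB^{-1}\succeq0$, and the enlarged pair is admissible by Proposition 1.

At each chosen point, the kernel of $A-tB^{-1}$ is two-dimensional. The form $B^{-1}$ is negative on the kernel vector from the first block, because $t=t_-<t_+$ for that block. It is positive on the other kernel vector. Proposition 2 therefore gives exactly $2n-4$ global minimizers, which completes the proof of Theorem 1.

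### Proof of Corollary 1

Take the instance from Section 5 for a constant between $\theta$ and $1/3$. Its multipliers are interior to $\Delta$, so (4) gives

$$\lambda_1<\epsilon_{12},\qquad\lambda_2<\epsilon_{22} \tag{14}$$

at every minimizer. After a small perturbation, there is a local minimizer satisfying (14) near each original one.

Modulo signs, $F$ is a linear function on the embedded manifold $\{(xx^\top,yy^\top)\}$. For generic data, it is therefore a Morse function with distinct critical values. Our local minimizers are then strict, and at most one is global. These properties persist on an open set of data.

Fix one of these points. A local minimizer of a Rayleigh quotient is global. By (14) and eigenvalue interlacing, each block subproblem has a unique solution up to sign, depending continuously on the other block nearby. The local step thus fixes the point and is continuous near it. The global step has length bounded by a multiple of the derivative along the rotation of $(x,y)$, which vanishes at the point.

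Since $F$ never increases, a sufficiently small component of a sublevel set is invariant. Choose it to contain no other stationary point. At a limit point of the even iterates, the local step cannot decrease $F$, so by uniqueness it fixes that point. The rotational derivative also vanishes there, by [7, (41)]. These conditions are exactly (2). Hence the limit point is the chosen minimizer, and monotonicity of $F$ gives convergence of the whole sequence. □

### Proof of Corollary 2

By Brusotti's theorem [3], the real nodes of a real nodal plane curve can be smoothed independently, in either of the two ways. Apply it to the curve of Proposition 4.

The branches $s_1,s_2$ continue through infinity as $s_n,s_{n-1}$. Smooth all crossings between these two innermost branches so that the regions between consecutive crossings become separate ovals. Smooth every other real node so that the two roots stay real and separate.

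The branches $s_3,\dots,s_{n-2}$ now form a nest of depth $\lfloor n/2\rfloor-2$, together with a one-sided component when $n$ is odd. The nest surrounds at least $\theta n^2$ ovals of depth $\lfloor n/2\rfloor-1$.

By [4, Theorem 1.1.3], for $n\ge5$, the maximal number of components of a regular complete intersection of three quadrics in $\mathbb{RP}^{n-1}$ is at least the maximal number of such ovals on a nonsingular curve of degree $n$. □

## 7 Conclusions

After a shift that makes the pair admissible, a nonsymmetric pencil built from $H_1$ and $H_2$ has only real eigenvalues. Every hyperbolic plane curve of degree $n$ arises in this way after normalization. Problem (1) therefore inherits all crossing patterns of the smallest eigenvalue of a symmetric pencil, although each of its block subproblems is an ordinary eigenvalue problem.

We have determined the order of $N(n)$ but not its leading constant, which remains between $1/3$ and $3/8$. Our upper bound concerns global minimizers only. We do not know whether the number of strict local minimizers can grow faster than quadratically.
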